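# Timed Games with Bounded Weighted Window Parity Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded window parity objective asks for a bound on the time needed to answer odd priorities with smaller even ones. Main, Randour and Sproston proved that, for conjunctions of such objectives, verification of timed automata is PSPACE-complete and realizability in timed games is EXPTIME-complete. We extend their theorem to windows measured by a non-negative weight that accumulates both continuously and discretely. Elapsed time is one such weight.

Verification is PSPACE-complete for all non-negative weights. Realizability is EXPTIME-complete for conjunctions of direct objectives, again for all non-negative weights. It remains so when prefix-independent objectives are added, provided that their weights are *separated*. This condition covers time, discrete costs and almost strongly non-Zeno weights. No condition is needed for controllers that observe the play, and choose their delays, only at the level of regions. Some restriction is unavoidable: with unrestricted controllers, realizability is undecidable for one prefix-independent objective with three priorities and rates in $\{0,1\}$.

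## 1 Introduction

**Real-time systems.** Timed automata [2] describe systems whose behavior is constrained by real-valued clocks. In a timed game, a controller and an environment share such an automaton and compete to move first. We use the semantics of de Alfaro et al. [13], under which the controller cannot win by stopping time. Weighted timed automata [3, 4] add a resource, such as energy, that is consumed at a location-dependent rate and on transitions.

**The window mechanism.** A parity objective allows an odd priority to wait arbitrarily long for a smaller even one. Window objectives [9, 10] limit this wait. A window opens at every position and closes once its least priority is even. A *fixed* objective prescribes a bound on the size of windows, and a *bounded* objective only asks that a bound exist. The *direct* variants constrain all windows. The *indirect*, or prefix-independent, variants allow finitely many exceptions.

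Main, Randour and Sproston studied these objectives in timed systems, with the duration of a window as its size [21, 22]. The main theorem of [22] concerns conjunctions of direct, or of indirect, bounded objectives: verification is PSPACE-complete and realizability is EXPTIME-complete.

Duration is not always the relevant measure. A device may be allowed to sleep for long periods while a request is pending, as long as the energy it spends per request is bounded.

**Contributions.** We measure each window by a non-negative weight function. We consider conjunctions of direct and indirect bounded objectives, each with its own priorities and weights, and prove the following.

1. Verification is PSPACE-complete (Theorems 9 and 15).
2. Realizability is EXPTIME-complete if the weights of the *indirect* conjuncts are separated. The weights of the direct conjuncts are arbitrary (Theorems 14 and 15). Roughly, a weight is separated if it cannot stay negligible while increasing in many distinct time units.
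3. For all weights, realizability by *region policies* is EXPTIME-complete. These controllers see only region-level information, wait at most until the next region boundary, and must win whichever concrete delays are used. Under the hypothesis of item 2 they are as powerful as arbitrary strategies (Theorems 14 and 15).
4. With arbitrary weights and arbitrary strategies, realizability is undecidable. This holds for one indirect objective, three priorities, fifteen clocks, rates in $\{0,1\}$ and no discrete weights (Theorem 18).

Time is a separated weight, so items 1 and 2 contain the main theorem of [22].

**Comparison.** The proofs in [22] iterate a cycle of regions along which the global clock passes an integer, which makes time diverge. Weights behave differently. Their sum may converge along a time-divergent cycle, either because the automaton forces it to or because a player chooses ever shorter delays.

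We deal with this by sampling a path once per time unit. The best sampling phase bounds the weight from above, and a deformation of the time axis turns samples back into weight. This gives items 1–3. For item 4, we show that a controller able to compare real numbers can simulate a counter machine in the orders of magnitude of its costs.

**Related work.** Bounded window objectives are close to finitary objectives [11]. On finite graphs, Fijalkow and Zimmermann [15] replaced the distance between a request and its response by a cost. Our objectives are a dense-time counterpart of theirs. The idea of relaxing a bound to an $\omega$-regular condition, and recovering it by pumping a finite-memory strategy, comes from [11, 15, 22]. A turn-based region game with ticks and blame is used in [12].

The deformations of time that we use are known as timed automorphisms [5]. Our sampling is related to digitization [20] and to the corner-point abstraction [7].

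Several problems on weighted timed games with reachability objectives are undecidable [6, 8, 17, 18]. Those reductions use an exact threshold or negative weights, and our objectives provide neither. We borrow three standard devices: wrapping clocks [19], storing a counter together with its opposite [16], and restarting a simulation after a challenge [1]. To our knowledge, window objectives with continuous weights have not been studied before.

**Outline.** Section 2 fixes the model. Section 3 introduces the objectives and our tools. Sections 4 and 5 treat verification and games. Section 6 contains the lower bounds, including undecidability, and Section 7 compares the timed and weighted settings.

## 2 Preliminaries

**Timed automata.** A *timed automaton* (TA) is a tuple $\mathcal A=(L,\ell_{\rm init},C,\Sigma,I,E)$ of locations, an initial location, clocks, actions, invariants and edges. An edge $(\ell,\varphi,a,Y,\ell')$ has a guard $\varphi$ and resets the clocks in $Y$. Guards and invariants are conjunctions of comparisons between a clock and a natural number written in binary. Distinct edges with the same source and action have disjoint guards. As in [22], $C$ contains a global clock $\gamma$ that is never reset.

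A *state* is a pair $(\ell,v)$ with $v\in\mathbb R_{\ge0}^C$ and $v\models I(\ell)$. The initial state is $(\ell_{\rm init},\mathbf 0)$. A *move* is a pair $(\delta,a)$ with $\delta\ge 0$ and $a\in\Sigma\cup\{\bot\}$. It gives a *step* from $(\ell,v)$ to a state $s'$ if $v+\delta\models I(\ell)$ and one of the following holds:

- $a=\bot$ and $s'=(\ell,v+\delta)$;
- some edge $(\ell,\varphi,a,Y,\ell')$ has $v+\delta\models\varphi$, and $s'$ is obtained from $(\ell',v+\delta)$ by resetting $Y$.

The move is then *enabled*. A *path* is a sequence of consecutive steps, and its *duration* is the sum of its delays. An infinite path is *time-divergent* if its duration is infinite, and *time-convergent* otherwise.

**Regions.** Let $c_x$ be the largest constant compared with the clock $x$, or $0$ if there is none. A clock $x$ is *relevant* in $(\ell,v)$ if $v(x)\le c_x$ or $x=\gamma$. Two states are *equivalent*, written $s\equiv\tilde s$, if they agree on:

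- the location and the set of clocks with $v(x)\le c_x$;
- the integer parts of these clocks;
- which relevant clocks are integers, and the order of the fractional parts of the relevant clocks.

The class $[s]$ is a *region*. The set $\mathsf{Reg}$ of regions has exponential size [2]. A region determines which clocks are zero. Hence the target of a step is determined by its source, its delay and the region of the target.

**Priorities and weights.** A *priority function* is a map $p\colon L\to\{0,\dots,D-1\}$ with $D\le|L|+1$. An infinite path satisfies $\mathsf{Parity}(p)$ if the least priority that it visits infinitely often is even.

A *weight function* $w$ gives a *rate* $w(\ell)\in\mathbb N$ to each location and a *jump* $w(\ell,\ell')\in\mathbb N$ to each pair of locations, with $w(\ell,\ell)=0$. A step with delay $\delta$ from $\ell$ to $\ell'$ weighs $\delta\, w(\ell)+w(\ell,\ell')$. The weight $w(\pi)$ of a finite path is the sum of the weights of its steps. Weights on individual edges can be modeled by storing in the location the last edge and the parity of the number of edges taken. Throughout, $W\ge1$ is an upper bound on all rates and jumps.

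**Timed games.** A *timed game* (TG) is a TA whose actions are partitioned into sets $\Sigma_1$ and $\Sigma_2$, owned by players $\mathcal P_1$ and $\mathcal P_2$. In a *round*, each $\mathcal P_i$ proposes an enabled move $(\delta_i,a_i)$ with $a_i\in\Sigma_i\cup\{\bot\}$. The move with the smaller delay is executed. In a tie, either move may be executed. We say that $\mathcal P_1$ is *blamed* if $\delta_1\le\delta_2$ and his move leads to the state that is reached.

A *play* is an infinite sequence of rounds from the initial state. A *strategy* of $\mathcal P_1$ selects his move as a function of the earlier rounds, and its *outcomes* are the plays consistent with it.

**Decision problems.** An *objective* $\Psi$ is a set of infinite sequences of states. A play is *winning* if it is time-divergent and satisfies $\Psi$, or if it is time-convergent and $\mathcal P_1$ is blamed finitely often. *Verification* asks whether all time-divergent paths from the initial state of a TA satisfy $\Psi$. *Realizability* asks whether $\mathcal P_1$ has a strategy all of whose outcomes are winning.

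## 3 Bounded weighted window objectives

In this section we fix a TA, a priority function $p$ and a weight function $w$. We first define the objectives and record their basic properties. We then show how weights can be estimated from regions.

### 3.1 Objective definitions

A finite or infinite sequence of states or regions is *open* if each of its non-empty finite prefixes has an odd least priority. Consider a path with states $s_0s_1\dots$. The window at index $i$ *closes* at the least $n\ge i$ such that $s_i\dots s_n$ is not open. Its *size* is the weight of the path from $s_i$ to $s_n$, or $\infty$ if it never closes. Delays can be read from $\gamma$, so sizes depend only on the sequence of states.

For $\lambda\in\mathbb N$, the *direct fixed* objective $\mathsf{DFW}(p,w,\lambda)$ requires every window to have size less than $\lambda$. The *fixed* objective $\mathsf{FW}(p,w,\lambda)$ requires this of all but finitely many windows. The *direct* and *indirect bounded* objectives are
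$$\mathsf{DBW}(p,w)=\bigcup_\lambda \mathsf{DFW}(p,w,\lambda),\qquad \mathsf{BW}(p,w)=\bigcup_\lambda\mathsf{FW}(p,w,\lambda).$$
When all rates are $1$ and all jumps are $0$, these are the objectives of [22].

Given pairs $(p_k,w_k)$ for $1\le k\le K$ and a set $\mathsf{Dir}\subseteq\{1,\dots,K\}$, the associated *generalized objective* is
$$\Psi=\bigcap_{k\in\mathsf{Dir}}\mathsf{DBW}(p_k,w_k)\ \cap\bigcap_{k\notin\mathsf{Dir}}\mathsf{BW}(p_k,w_k).\tag{1}$$

### 3.2 Basic properties

A bounded objective has a qualitative part and a quantitative part. The next lemma isolates them.

**Lemma 1.** *Let $\pi$ be an infinite path.*

1. *$\pi\in\mathsf{DBW}(p,w)$ if and only if $\pi\in\mathsf{BW}(p,w)$ and no suffix of $\pi$ is open.*
2. *Suppose that the delays of $\pi$ are at most $1$. Then $\pi\in\mathsf{BW}(p,w)$ if and only if $\pi\in\mathsf{Parity}(p)$ and the finite open infixes of some suffix of $\pi$ have bounded weight.*
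3. *Both objectives are unaffected if each step is split into finitely many steps by inserting $\bot$-moves.*

*Proof.* For item 1, if no suffix is open, then the finitely many exceptional windows have finite size, and we can enlarge the bound. The converse is immediate.

For item 2, $\mathsf{Parity}(p)$ holds exactly when all but finitely many windows close. An open infix weighs no more than the size of the window at its first index. Conversely, a window that closes is either a single state, or an open infix followed by one step of weight at most $2W$.

For item 3, an inserted state has the location of its predecessor. The old windows keep their sizes, and a new window is no larger than the one before it. ∎

We call $w$ *separated* if there are $m\ge1$ and $\kappa>0$ with the following property: every concatenation of $m$ finite paths, each of duration at least $1$ and of positive weight, weighs at least $\kappa$. Our algorithms do not need to know $m$ or $\kappa$.

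**Lemma 2.** *The function $w$ is separated in each of these cases.*

1. *All rates are positive.*
2. *All rates are zero.*
3. *For some $\kappa>0$, every finite path between equivalent states whose last step uses an edge weighs either $0$ or at least $\kappa$.*

The third case covers the almost strongly non-Zeno weights of [8].

*Proof.* In the first two cases, take $m=\kappa=1$. In the third, consider $2|\mathsf{Reg}|+1$ consecutive pieces as in the definition. A piece that uses no edge stays in one location of positive rate, so it weighs at least $1$. Otherwise, select a state just after an edge in each odd-numbered piece. Two selected states are equivalent. The path between them contains a whole piece, so it weighs at least $\kappa$. In both situations the total weight is at least $\min(1,\kappa)$. ∎

### 3.3 Retiming paths

Guards cannot detect a deformation of time that commutes with integer shifts. Such a deformation preserves regions, but it may change weights considerably.

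The *marks* of a state $s=(\ell,v)$ are the integers and the numbers $n-v(x)$, for $n\in\mathbb Z$ and $x$ relevant. Let $d(s)$ be the least positive mark and $g(s)$ the least distance between two marks. Then $0<g(s)\le d(s)\le1$.

A *retiming from $s=(\ell,v)$ to $\tilde s=(\ell,\tilde v)$* is an increasing bijection $h\colon\mathbb R\to\mathbb R$ such that:

- $h(0)=0$ and $h(t+1)=h(t)+1$ for all $t$;
- for each clock $x$, either $h(-v(x))=-\tilde v(x)$, or both $v(x)$ and $\tilde v(x)$ exceed $c_x$;
- $h(-v(\gamma))+\tilde v(\gamma)\in\mathbb Z$.

**Lemma 3.**

1. *A retiming from $s$ to $\tilde s$ exists if and only if $s\equiv\tilde s$. All such retimings induce the same bijection from the marks of $s$ to those of $\tilde s$. Every increasing bijection of $\mathbb R$ that extends this one and commutes with $t\mapsto t+1$ is a retiming.*
2. *Let $h$ be a retiming from $s$ to $\tilde s$. If $(\delta,a)$ leads from $s$ to $s'$, then $(h(\delta),a)$ leads from $\tilde s$ to a state $\tilde s'$, and $h_\delta\colon t\mapsto h(t+\delta)-h(\delta)$ is a retiming from $s'$ to $\tilde s'$.*
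3. *Applying $h$ to both moves of a round from $s$ gives a round from $\tilde s$ with an equivalent target and the same blame.*

*Proof.* (1) Suppose $s\equiv\tilde s$. Fix the integers, and send $n-\mathrm{frac}(v(x))$ to $n-\mathrm{frac}(\tilde v(x))$ for each relevant $x$. By the definition of $\equiv$, this is an increasing bijection between the marks. It sends $-v(x)$ to $-\tilde v(x)$ whenever $v(x)\le c_x$, so all the extensions described are retimings.

Conversely, a retiming fixes the integers. It therefore preserves the set of clocks with $v(x)\le c_x$ and their integer parts. It acts on the marks as above, so it also preserves the integrality and the order of the relevant fractional parts.

(2) We have $h_\delta(-v(x)-\delta)=h(-v(x))-h(\delta)$. Thus $h_\delta$ satisfies the defining conditions for the valuations $v+\delta$ and $\tilde v+h(\delta)$, and these satisfy the same guards and invariants. Since $h_\delta(0)=0$, the conditions survive resets.

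(3) The map $h$ preserves the order of the two delays. If the delays are equal, the two moves have the same target exactly when their targets are equivalent. By (2), this is preserved too. ∎

By iterating item 2, a path from $s$ whose states occur at times $t_0=0,t_1,\dots$ becomes a path from $\tilde s$ through the same regions at times $h(t_0),h(t_1),\dots$.

A move or step from $s$ is *short* if its delay satisfies $\delta\le d(s)$. Its *kind* is *null* if $\delta=0$, *partial* if $0<\delta<d(s)$, and *full* if $\delta=d(s)$. The *type* of a short step from $s$ to $s'$ is the triple $([s],\text{kind},[s'])$. Retimings preserve types. A path is *short* if all its steps are.

The *region graph* $\mathcal R$ has the regions as vertices and the types as edges. The type of a short path is thus a path of $\mathcal R$. An edge of $\mathcal R$ is a *tick* if its kind is not null and $\gamma$ is an integer in its target.

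**Lemma 4.**

1. *Every path of $\mathcal R$ from $[s]$ is the type of a short path from $s$.*
2. *A time-convergent path has finitely many full steps. Consequently, every step can be split into finitely many short steps.*
3. *On a short path, the ticks are exactly the steps in which $\gamma$ reaches a new integer, and this happens at the end of the step. In particular, the path is time-divergent if and only if it has infinitely many ticks.*

*Proof.* Item 1 follows from Lemma 3.

For item 2, at the end of the delay of a full step, some clock has grown to a positive integer. Two such events for the same clock are at least one time unit apart, whether or not the clock is reset in between. Repeatedly splitting a full step off a given step therefore terminates.

Item 3 holds because $\gamma$ is always relevant. ∎

### 3.4 Estimating weights in the region graph

Counting the edges of $\mathcal R$ that carry positive weight can greatly overestimate the weight of a path.

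**Example 5.** Consider a cycle $\ell_0\to\ell_1\to\ell_2\to\ell_0$ with clocks $x$ and $z$. The first edge has guard $x=1$. The second has guard $x>1\wedge z<1$ and resets $x$. The third has guard $z=1$ and resets $z$. The only non-zero weight is the rate $w(\ell_1)=1$.

Start in $\ell_0$ with $z=0<x<1$. Each iteration lasts one time unit and has positive weight. Modulo $1$, however, the visits to $\ell_1$ occupy consecutive subintervals of $[0,1]$. The total weight is therefore less than $1$.

To obtain a better count, we observe a short path under a stroboscope that flashes at the times $u,u+1,u+2,\dots$, for a *phase* $u\in[0,1)$. A step is *lit* if the half-open time interval $[t,t+\delta)$ that it occupies contains a flash. In Example 5, only one step in $\ell_1$ can be lit.

This observation can be tracked with finitely many states. A step of delay $\delta$ that starts with phase $u$ is lit if $u<\delta$, and the next step starts with phase $\mathrm{frac}(u-\delta)$. Let $0=\mu_0<\dots<\mu_n=1$ be the marks of $s$ in $[0,1]$. The *position* of $u$ in $s$ is $2j$ if $u=\mu_j$, and $2j+1$ if $\mu_j<u<\mu_{j+1}$. There are at most $Q=2|C|+2$ positions.

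A *link* over an edge $e$ of $\mathcal R$ consists of a starting position, a bit telling whether the step is lit, and a final position, all obtained from one step of type $e$ and one phase. A *thread* over a path of $\mathcal R$ is a sequence of links over its edges in which consecutive positions match. A short path and an initial phase induce a thread. Conversely, all threads arise in this way.

**Lemma 6.** *Consider a thread over a finite path $\rho$ of $\mathcal R$. Let $s$ be in the first region of $\rho$, and let $u$ be a phase whose position in $s$ is the first position of the thread. Then some path of type $\rho$ from $s$ induces this thread with phase $u$.*

*Proof.* It suffices to treat one link. Let it be witnessed by a step of delay $\delta$ from $s_0$ with phase $u_0$. Since $u_0$ and $u$ have the same position, Lemma 3(1) gives a retiming $h$ from $s_0$ to $s$ with $h(u_0)=u$.

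The retimed step has the same type. It is lit exactly when the original step is, because $u<h(\delta)$ if and only if $u_0<\delta$. Finally, the retiming $h_\delta$ sends $\mathrm{frac}(u_0-\delta)$ to $\mathrm{frac}(u-h(\delta))$, so the final positions agree. ∎

A link *counts* if its edge has a positive jump, or if it is lit and its source location has a positive rate. The *score* $\mathrm{sc}_w(\rho)$ of a finite path $\rho$ of $\mathcal R$ is the largest number of counting links in a thread over $\rho$.

The next lemma is our main tool. The score always bounds the weight from above. A large score yields a large weight for well-chosen delays, and for all delays if $w$ is separated.

**Lemma 7.**

1. *Every finite short path $\pi$ of type $\rho$ satisfies $w(\pi)\le 2W\,\mathrm{sc}_w(\rho)$.*
2. *Let $\rho_1\rho_2\rho_3$ be a finite path of $\mathcal R$ from $[s]$. It is the type of a path from $s$ whose middle part weighs at least $\frac12 g(s)\,\mathrm{sc}_w(\rho_2)$.*
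3. *Suppose that $w$ is separated. For every $B$ there is an $n$ such that every finite short path whose type has score at least $n$ weighs at least $B$.*

*Proof.* (1) Choose the initial phase uniformly in $[0,1)$. A step of delay $\delta\le1$ is lit with probability $\delta$. Its weight is therefore at most $2W$ times the probability that its link counts. Summing over the steps, $w(\pi)$ is at most $2W$ times the expected number of counting links. This expectation is at most $\mathrm{sc}_w(\rho)$.

(2) Realize $\rho_1$ from $s$, then an optimal thread over $\rho_2$ by Lemma 6, and then $\rho_3$. With time measured from $s$, the flashes lie in $u+\mathbb Z$ for some $u\in[0,1)$. Let $\alpha<\beta$ be the consecutive marks of $s$ with $\alpha\le u<\beta$.

There are finitely many lit steps. We can thus choose $\eta>0$ such that $u+\eta<\beta$ and every lit step of the middle part covers an interval $[u+j,u+j+\eta]$ with $j\in\mathbb Z$. By Lemma 3(1), there is a retiming $h$ from $s$ to itself with
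$$h(u+\eta)-h(u)\ge(\beta-\alpha)/2.$$
Apply $h$ to the whole path. The type is unchanged, and each of the steps that were lit now lasts at least $g(s)/2$. Positive rates and jumps are at least $1$, so every counting link contributes at least $g(s)/2$.

(3) Let $\pi$ be a short path, and take a thread over its type with at least $n$ counting links. If $n/2$ of them have positive jumps, then $w(\pi)\ge n/2$. Otherwise, there are at least $n/2$ lit links with positive rate, at indices $i_0<i_1<\cdots$. Cut $\pi$ just before each of the steps $i_0,i_3,i_6,\dots$.

Consider the piece between two consecutive cuts. It has positive weight, since its first step is not null and has a positive rate. We claim that it lasts at least one time unit.

Take a path that induces the thread. In that path, the flashes in steps $i_{3j}$ and $i_{3j+3}$ are at least $3$ apart. The corresponding piece thus lasts at least $2$ and contains two ticks. Ticks depend only on types, so the piece of $\pi$ also contains two ticks. This proves the claim.

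The number of pieces tends to infinity with $n$, and any $m$ consecutive pieces weigh at least $\kappa$. ∎

## 4 Verification of timed automata

We characterize the violation of a bounded objective by a pattern in $\mathcal R$. We then search for this pattern in polynomial space.

### 4.1 Conditions for a violation

A *cycle* is a non-empty path of $\mathcal R$ that ends where it starts. It is *charged* if it carries a thread that has a counting link and whose first and last positions are equal. A charged cycle $\rho$ satisfies $\mathrm{sc}_w(\rho^m)\ge m$ for all $m$.

A charged cycle inside a window lets us make that window as heavy as we wish. The number of iterations needed depends on the concrete starting state, but it is always finite.

**Theorem 8.** *Consider the following conditions, in which all paths start in regions reachable from the initial region.*

- **(A)** *Some cycle contains a tick and has an odd least priority.*
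- **(A′)** *Some path $\rho_1\rho_2$ is open, where $\rho_2$ is a cycle containing a tick.*
- **(B)** *There is a cycle $\rho_1\rho_2\rho_3$ such that $\rho_1\rho_2$ is open, $\rho_2$ is a charged cycle and $\rho_3$ contains a tick.*

*Some time-divergent initial path violates $\mathsf{BW}(p,w)$ if and only if* (A) *or* (B) *holds. Some time-divergent initial path violates $\mathsf{DBW}(p,w)$ if and only if* (A′) *or* (B) *holds.*

*Proof.* Under (A), repeating the cycle gives a time-divergent path that violates $\mathsf{Parity}(p)$. Under (A′), repeating $\rho_2$ gives a time-divergent path with an open suffix. Lemmas 1 and 4 settle these two cases.

Under (B), reach the first region of $\rho_1$ and proceed in stages. If stage $n$ starts in state $s$, choose $m\ge 2n/g(s)$. By Lemma 7(2), we can follow $\rho_1\rho_2^m\rho_3$ so that the middle part weighs at least $n$. The path $\rho_1\rho_2^m$ is open, since the repetitions add no new priority. The resulting infinite path is time-divergent and has arbitrarily heavy open infixes in every suffix. It violates both objectives.

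Conversely, let $\pi$ be a time-divergent initial path that violates $\mathsf{BW}(p,w)$. By Lemmas 1(3) and 4(2), we may assume that $\pi$ is short. Let $F$ be the set of edges of $\mathcal R$ that it uses infinitely often. This set is strongly connected and contains a tick, and some suffix of $\pi$ stays in $F$.

If $\pi$ violates $\mathsf{Parity}(p)$, then a cycle using exactly the edges of $F$ witnesses (A). Otherwise, by Lemmas 1(2) and 7(1), the suffix has an open infix whose type has score greater than $Q\,|\mathsf{Reg}|$. In an optimal thread over it, two counting links start in the same region and position. Let $\rho_1$ be the part of the infix before the first of them. Let $\rho_2$ run from the first to just before the second. Strong connectivity of $F$ provides $\rho_3$, and (B) holds.

Finally, let $\pi$ be a short time-divergent initial path that violates $\mathsf{DBW}(p,w)$. If it has an open suffix, then two ticks of that suffix start in the same region, and (A′) holds. Otherwise it violates $\mathsf{BW}(p,w)$, so (A) or (B) holds. Condition (A) implies (A′), by starting the cycle at its least priority. ∎

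### 4.2 Verification algorithm

The edges and links leaving a given region and position can be listed in polynomial time. By Lemma 3, it suffices to take one state with equally spaced marks and one phase $u$. We then try the delays $0$ and $d(s)$, and at most three partial delays, according to how the delay compares with $u$.

**Theorem 9.** *Verification of generalized objectives* (1) *is in* PSPACE *for arbitrary non-negative weights.*

*Proof.* A conjunction is violated exactly when one of its conjuncts is. We guess a conjunct, and then guess a pattern of Theorem 8 one edge at a time. This requires storing a constant number of regions and positions, the least priority seen so far, and bits recording a tick and a counting link. The existence of a violation is thus in NPSPACE. This class equals PSPACE and is closed under complement. ∎

## 5 Solving timed games

In this section we fix a TG and a generalized objective $\Psi$ as in (1). We define region policies, construct a finite $\omega$-regular game, and relate that game to both policies and strategies.

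### 5.1 Region policies

A short move of $\mathcal P_1$ is abstracted by its *region move*, which consists of its kind and its action. By Lemma 3, whether a short move is enabled depends only on the region and the region move. The move $(0,\bot)$ is always enabled.

If $\mathcal P_1$ proposes a short move, then the executed step is also short. The *type* of such a round is the triple $(\mathsf m,e,b)$, where $\mathsf m$ is the region move of $\mathcal P_1$, $e$ is the type of the step, and the bit $b$ tells whether $\mathcal P_1$ is blamed.

**Lemma 10.** *Let $(\mathsf m,e,b)$ be a round type, and let $s$ be in the source region of $e$.*

1. *Every move from $s$ with region move $\mathsf m$ is the move of $\mathcal P_1$ in some round of this type.*
2. *Every step from $s$ of type $e$ has the same source and target as some round of this type.*

*Proof.* Take any round of this type, from a state $s_0$. By Lemma 3(1), a retiming from $s_0$ to $s$ can send a given short delay to any delay of the same kind. For item 1, match the delay proposed by $\mathcal P_1$. For item 2, match the executed delay, which together with $e$ determines the target. Then apply Lemma 3(3). ∎

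A *region policy* maps each finite sequence of round types from the initial region to an enabled region move. A play *follows* the policy if $\mathcal P_1$ always proposes a short move with the prescribed region move. The policy is *winning* if all plays that follow it are winning. A winning policy gives a winning strategy, for instance by using $d(s)/2$ for partial delays.

### 5.2 The flag game

For $k\notin\mathsf{Dir}$, let $\bar w_k=w_k$. For $k\in\mathsf{Dir}$, let $\bar w_k$ be $w_k$ with all rates set to zero. We can discard these rates because, in a direct dimension, a finite-memory winning strategy will bound the duration of all windows.

The *flag game* $\mathcal H$ is a turn-based game on regions that starts in the initial region. In each round, $\mathcal P_1$ chooses an enabled region move $\mathsf m$ and may raise a *flag*. Then $\mathcal P_2$ chooses a round type $(\mathsf m,e,b)$ from the current region, and the game moves along $e$. Intuitively, a flag excuses the weight of all windows opened so far.

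A play of $\mathcal H$ is lost by $\mathcal P_1$ if and only if one of the following holds.

- **(L1)** There are finitely many ticks, and he is blamed infinitely often.
- **(L2)** There are infinitely many ticks, and either some suffix is $p_k$-open for some $k\in\mathsf{Dir}$, or $\mathsf{Parity}(p_k)$ fails for some $k\notin\mathsf{Dir}$.
- **(L3)** There are infinitely many ticks and infinitely many flags.
- **(L4)** For some $k$, some suffix has no flag, is $p_k$-open, and carries a thread with infinitely many links that count for $\bar w_k$.

Condition (L4) applies even when there are finitely many ticks. This matters because jumps can make a window heavy in zero time.

**Lemma 11.** *One of the players has a winning strategy in $\mathcal H$. The winner, and a winning strategy with exponentially many memory states, can be computed in exponential time.*

*Proof.* The plays lost by $\mathcal P_1$ are recognized by a nondeterministic Büchi automaton with $n=O(KDQ)$ states, which reads round types and flags. For (L4), it guesses $k$, the start of the suffix and the thread. It stores the current position and the least priority of the suffix, which must stay odd. It blocks on a flag, and accepts if infinitely many links count. The other three conditions require at most a dimension, a priority and a constant number of bits.

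This automaton has an equivalent deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities [24]. The product with the arena is a parity game with exponentially many vertices and polynomially many priorities. Parity games are determined with memoryless strategies [14]. With $V$ vertices and $c$ priorities, they can be solved in time $V^{O(c)}$ [25]. ∎

### 5.3 Correctness of the reduction

Suppose first that $\mathcal P_1$ wins $\mathcal H$ with finite memory. If an open infix after the last flag had a large score, then $\mathcal P_2$ could repeat a part of it forever and obtain (L4).

**Lemma 12.** *Suppose that $\mathcal P_1$ wins $\mathcal H$ with $M$ memory states. Let $N=M\,Q\,|\mathsf{Reg}|$ and $\lambda=2W(N+2)$. Then he has a winning region policy with $M$ memory states. Every time-divergent play following it satisfies $\mathsf{FW}(p_k,w_k,\lambda)$ for all $k$. It also satisfies $\mathsf{DFW}(p_k,w_k,\lambda)$ for those $k\in\mathsf{Dir}$ whose jumps are all zero.*

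*Proof.* The policy runs the winning strategy and ignores its flags. A play $\pi$ that follows the policy corresponds to a play of $\mathcal H$ won by $\mathcal P_1$. If $\pi$ is time-convergent, it is winning because (L1) fails.

Let $\pi$ be time-divergent. Since (L3) fails, there are finitely many flags. Since (L2) fails, all windows close in the direct dimensions, and all but finitely many close in the others. We establish two bounds.

*(i) A $p_k$-open infix after the last flag has $\bar w_k$-score at most $N$.* Otherwise, two counting links of a thread over it start with the same memory state, region and position. Repeat the rounds between them forever. The resulting play of $\mathcal H$ is consistent with the strategy. Its suffix from the start of the infix is open, has no flag, and carries a thread with infinitely many counting links. This is (L4), a contradiction.

*(ii) For $k\in\mathsf{Dir}$, every $p_k$-open infix lasts less than $N+1$ time units.* Otherwise it has more than $N$ ticks, and two of them start with the same memory state and region. Repeating the rounds between them gives (L2), a contradiction.

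Now consider a $p_k$-open infix after the last flag. If $k\notin\mathsf{Dir}$, it weighs at most $2WN$, by (i) and Lemma 7(1). If $k\in\mathsf{Dir}$, its jumps contribute at most $WN$ by (i), and its rates at most $W(N+1)$ by (ii). A closing step adds at most $2W$.

Thus every window that opens after the last flag and closes has size less than $\lambda$. This gives $\mathsf{FW}(p_k,w_k,\lambda)$, and Lemma 1(1) gives $\pi\in\Psi$. In a direct dimension without jumps we only need (ii), which holds from the start of the play. ∎

For the converse, we use a winning strategy of $\mathcal P_2$ in $\mathcal H$ to defeat a given controller. The controller raises no flags, so we raise them on its behalf whenever the score of an open infix reaches a growing threshold.

**Lemma 13.** *Suppose that $\mathcal P_2$ wins $\mathcal H$. Then $\mathcal P_1$ has no winning region policy. If $w_k$ is separated for all $k\notin\mathsf{Dir}$, then he has no winning strategy.*

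*Proof.* Fix a winning strategy $\tau$ of $\mathcal P_2$. In both cases we construct a play of $\mathcal H$ consistent with $\tau$, and a play $\pi$ of the TG with the same step types.

The construction proceeds in stages $n=1,2,\dots$, and a flag is raised exactly in the first round of each stage. Stage $n$ has a threshold $T_n$. It ends as soon as, for some $k$, it contains a $p_k$-open infix of $\bar w_k$-score at least $T_n$.

This rule excludes (L4): a suffix as in (L4) would lie in a last, infinite stage, and it would force that stage to end. Since $\tau$ is winning, one of (L1)–(L3) holds.

*Against a policy.* Let $s$ be the state of $\pi$ at the start of stage $n$, and put $T_n=2n/g(s)$. The policy sees only round types. Together with $\tau$, it therefore determines the whole stage in $\mathcal H$ before any concrete delay is chosen.

If the stage is finite, use Lemma 7(2) to realize it from $s$ so that the infix that ended it has $\bar w_k$-weight at least $n$. If it is infinite, realize it arbitrarily. By Lemma 10(2), the resulting sequence of states is that of a play $\pi$ that follows the policy and has the same blames as in $\mathcal H$.

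*Against a strategy.* Put $T_n=n$ and proceed round by round. Let $s$ be the current state. If the strategy proposes a short move, pass its region move to $\tau$, and realize the answer by Lemma 10(1).

If the proposed delay exceeds $d(s)$, do the same with the move $(d(s),\bot)$, which is enabled because invariants are convex. The step obtained results either from a move of $\mathcal P_2$ of delay at most $d(s)$, or from $(d(s),\bot)$, which $\mathcal P_2$ may also propose. In both cases, $\mathcal P_2$ can produce this step against the move actually proposed. Hence $\pi$ is an outcome of the strategy.

Its blames differ from those in $\mathcal H$ only on full steps. By Lemma 4(2), there are finitely many of these if $\pi$ is time-convergent. Moreover, every $\bar w_k$ is separated, by hypothesis or by Lemma 2. By Lemma 7(3), if there are infinitely many stages, the weights of the infixes that end them tend to infinity.

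*Conclusion in both cases.* Under (L1), $\pi$ is time-convergent and $\mathcal P_1$ is blamed infinitely often. Under (L2), it is time-divergent and violates $\Psi$ by Lemma 1. Under (L3), it is time-divergent and has infinitely many stages. Some dimension $k$ ends infinitely many of them. Since $\bar w_k\le w_k$, every suffix of $\pi$ has $p_k$-open infixes of arbitrarily large $w_k$-weight, so $\pi\notin\Psi$. In every case $\pi$ is not winning. ∎

Lemmas 11–13 together give the result of this section.

**Theorem 14.** *Consider a TG with a generalized objective* (1) *and non-negative weights.*

1. *The existence of a winning region policy is decidable in exponential time. If one exists, then one can be computed that has exponential memory and enforces the fixed objectives of Lemma 12 for an exponential bound $\lambda$.*
2. *If $w_k$ is separated for every $k\notin\mathsf{Dir}$, then a winning strategy exists if and only if a winning region policy exists. Realizability is then decidable in exponential time.*

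## 6 Lower bounds and completeness

We first note that the upper bounds above are tight. We then prove that the hypothesis of Theorem 14(2) cannot be removed.

### 6.1 The decidable cases

By [22, Section 6], verification is PSPACE-hard and realizability is EXPTIME-hard for a single direct or indirect bounded objective measured by time. Time is separated, so by Theorem 14(2) the second bound also applies to region policies. Together with Theorems 9 and 14, this gives the following.

**Theorem 15.** *For generalized objectives* (1) *with non-negative weights:*

1. *verification is* PSPACE*-complete;*
2. *realizability by region policies is* EXPTIME*-complete;*
3. *realizability is* EXPTIME*-complete on instances whose indirect conjuncts have separated weights, and in particular for conjunctions of direct objectives.*

### 6.2 Interval programs

Our undecidability proof goes through an intermediate game. An *interval program* has finitely many variables with values in $[0,1]$ and finitely many instructions of the following forms, where $t,t',t''$ are distinct variables:

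- an assignment $t:=0$, $t:=1$ or $t:=t'$;
- **pick** $t\in[t',t'']$, in which $\mathcal P_2$ chooses the new value of $t$;
- **pay** $t''-t'$, which adds this amount to the total payment of $\mathcal P_1$;
- a branch, in which a designated player selects one of two next instructions.

A goto is a branch with equal targets. In our programs, $t'\le t''$ always holds when a pick or a payment is executed.

A *register* $S$ is a pair of variables, viewed as an interval of length $|S|$. Its *depth* is $\|S\|=-\log_2|S|\in[0,\infty]$. Paying for a deep register is cheap.

The following routine replaces a distinguished register $T=[\alpha,\beta]$ by a subinterval, at a price governed by another register $S$. It uses three more variables $y,y_1,y_2$.

> **Shrink**$(S)$. Set $y_1:=\alpha$ and $y_2:=\alpha$. Repeat the following: pay $|S|$, and then let $\mathcal P_2$ choose between two kinds of offer.
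>
> - *Inner offer.* Pick $y\in[y_1,\beta]$. Either $\mathcal P_1$ accepts, and the routine ends with $T:=[y_1,y]$, or he declines, and $y_1:=y$.
> - *Outer offer.* Pick $y\in[y_2,\beta]$. Either $\mathcal P_1$ accepts, and the routine ends with $T:=[y_2,y]$, or he declines, and $y_2:=y$ and $y_1:=\alpha$.

Because the two cursors are nested, dividing $|T|$ by $n$ takes about $n^2$ payments. Thus $\mathcal P_1$ can cheaply add almost half the depth of $S$ to that of $T$, and no more.

**Lemma 16.** *Consider one execution of* Shrink$(S)$.

1. *For every integer $n\ge1$, $\mathcal P_1$ can end it with $|T|$ divided by at least $n$, paying at most $n^2|S|$.*
2. *If $|S|,|T|>0$, then $\mathcal P_2$ can ensure that all offers have positive length, and that either the payment is at least $1/4$ or the routine ends with $\|T\|$ increased by at most $\|S\|/2$.*

*Proof.* (1) Let $\mathcal P_1$ accept the first offer of length at most $|T|/n$. The declined outer offers are consecutive subintervals of $T$, each longer than $|T|/n$, so there are at most $n-1$ of them. They divide the execution into at most $n$ blocks. For the same reason, each block has at most $n-1$ declined inner offers. At most $n^2-1$ offers are therefore declined.

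(2) Let $n=\lfloor|S|^{-1/2}\rfloor$, so that $n\ge\frac12|S|^{-1/2}$. Player $\mathcal P_2$ makes $n$ blocks of $n-1$ inner offers, separated by $n-1$ outer offers, all of length $|T|/n$. After these $n^2-1$ offers we still have $y_1<\beta$. From then on, she makes inner offers consisting of the first half of $[y_1,\beta]$.

If one of the first $n^2-1$ offers is accepted, then $\|T\|$ increases by $\log_2n\le\|S\|/2$. Otherwise the payment is at least $n^2|S|\ge1/4$. ∎

For $m\in\{1,4\}$, the routine **Scale**$_m(S)$ sets $T:=[0,1]$ and then runs Shrink$(S)$ $m$ times. Its intended effect is $\|T\|=\frac m2\|S\|$, so it halves or doubles a depth.

We reduce from the halting problem for deterministic two-counter machines started with both counters at zero [23]. An instruction of such a machine increments a counter, or tests a counter and decrements it if it is positive, or halts.

We represent the counter $c_i$ by registers $A_i$ and $B_i$ with intended depths $2^{c_i}X$ and $2^{-c_i}X$, for a common scale $X$. Player $\mathcal P_1$ announces the result of each test, and $\mathcal P_2$ may challenge him. A challenge restarts the simulation. The new scale is larger if the announcement was true, and no larger if it was false.

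> **Initialization.** Set $B_1:=[0,1]$ and run Scale$_1(B_1)$.
>
> **Start.** Copy $T$ into $A_1,B_1,A_2,B_2$, and go to the first machine instruction.
>
> **Each machine instruction** begins by paying $|B_1|$, and continues as follows.
>
> - *Increment $c_i$.* Run Scale$_4(A_i)$; $A_i:=T$; Scale$_1(B_i)$; $B_i:=T$. Go to the next machine instruction.
> - *Test $c_i$.* $\mathcal P_1$ announces "zero" or "positive", and $\mathcal P_2$ accepts or challenges.
>   - Accepted "zero": go to the zero successor.
>   - Accepted "positive": run Scale$_1(A_i)$; $A_i:=T$; Scale$_4(B_i)$; $B_i:=T$. Go to the other successor.
>   - Challenged "zero": run Scale$_4(B_i)$ and go to Start.
>   - Challenged "positive": set $T:=A_i$ and go to Start.
> - *Halt.* Loop forever without paying.

The program has five registers and three other variables, hence thirteen variables. It initializes each variable before reading it. A *simulation* is the part of an execution from one visit to Start until the next one, if there is any.

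**Lemma 17.** *If the machine halts, then $\mathcal P_1$ has a strategy under which the total payment is bounded by a constant. Otherwise, $\mathcal P_2$ has a strategy that makes the total payment infinite.*

*Proof.* Suppose that the machine halts after $H$ instructions, including the halt. Choose $\theta\in(0,1)$ with $\theta^H\ge3/4$.

If $\|S\|\ge\xi\ge0$, then $\mathcal P_1$ can apply Lemma 16(1) with $n=\lceil2^{\theta\xi/2}\rceil\le2\cdot2^{\theta\xi/2}$. Each Shrink then costs at most $4\cdot2^{-(1-\theta)\xi}$, and Scale$_m(S)$ ends with $\|T\|\ge\theta m\xi/2$.

In the initialization, $\mathcal P_1$ uses $n=2$. He pays at most $4$ and obtains $\|T\|\ge1$. Afterwards he makes only true announcements. Suppose that a simulation starts with $\|T\|\ge X$. He maintains, after $j$ machine instructions,
$$\|A_i\|\ge\theta^j2^{c_i}X,\qquad\|B_i\|\ge\theta^j2^{-c_i}X,$$
by taking these lower bounds as $\xi$ in each call to Scale.

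A challenged "zero" has $c_i=0$, and a challenged "positive" has $c_i\ge1$. In both cases the next simulation starts with $\|T\|\ge2\theta^HX\ge\frac32X$.

All values of $\xi$ in this simulation are at least $\frac34 2^{-H}X$. Put $\varepsilon=\frac34(1-\theta)2^{-H}$. A machine instruction involves one payment of $|B_1|$ and at most five calls to Shrink, so it costs at most $21\cdot2^{-\varepsilon X}$. The total payment is at most
$$4+21H\sum_{r\ge0}2^{-\varepsilon(3/2)^r}<\infty.$$

Now suppose that the machine does not halt. Let $\mathcal P_2$ challenge exactly the false announcements, and play every Shrink as in Lemma 16(2). All depths then remain finite, and the halt instruction is never reached.

Assume that some resulting execution has a finite total payment. Every Shrink terminates, since its iterations pay a fixed positive amount. Hence infinitely many machine instructions are executed. From some machine instruction on, every Shrink costs less than $1/4$, so every Scale$_m(S)$ ends with $\|T\|\le\frac m2\|S\|$.

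From that point on, consider at the beginning of each machine instruction the quantity
$$X=\max_{i\in\{1,2\}}\max\bigl(2^{-c_i}\|A_i\|,\ 2^{c_i}\|B_i\|\bigr),$$
where $c_1,c_2$ are the counter values in the current simulation. Increments and accepted announcements do not increase $X$. After a challenged "zero" we have $c_i\ge1$, so $\|T\|\le2\|B_i\|\le X$. After a challenged "positive" we have $c_i=0$, so $\|T\|=\|A_i\|\le X$.

Thus $X$ never increases. Since $\|B_1\|\le X$, infinitely many payments of $|B_1|$ are bounded below by a positive constant. This is a contradiction. ∎

### 6.3 Undecidability of the indirect case

It remains to execute the program in a timed game. Each run of the program takes place inside one window, which $\mathcal P_2$ may close in order to begin a new run.

**Theorem 18.** *Realizability of a single objective $\mathsf{BW}(p,w)$ is undecidable. This holds for TGs with fifteen clocks including $\gamma$, priorities in $\{0,1,2\}$, rates in $\{0,1\}$ and all jumps equal to zero.*

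*Proof.* Before each payment in the program of Lemma 17, insert a branch that lets $\mathcal P_2$ *quit*. Quitting leads through two new goto instructions, *answer* and then *request*, to the initialization. Execution begins at *request*.

*Encoding.* We use a clock $x_t$ for each variable $t$, a clock $z$, and $\gamma$. Each instruction occupies a *period* of three time units. At the beginning of a period, $z=0$ and $x_t=2-t$. Thus $x_t$ reaches $3$ when $z=1+t$.

Every location has the invariant $z\le3\wedge\bigwedge_t x_t\le3$. For each $t$, it has a *wrapping* self-loop with guard $x_t=3$ that resets $x_t$, unless we say that the location *watches* $x_t$. All edges have distinct actions, and they belong to $\mathcal P_1$ unless stated otherwise.

An *exit* is an edge with guard $z=3$ that resets $z$ and enters the next instruction. An assignment has two locations, and a pick or payment has three. The last of these locations has an exit, and the others are as follows.

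- For $t:=c$ with $c\in\{0,1\}$, the first location has the additional invariant $z\le1+c$. It is left when $z=1+c$, resetting $x_t$.
- For $t:=t'$, the first location watches $x_{t'}$. It is left when $x_{t'}=3$, resetting $x_t$ and $x_{t'}$.
- For a pick or payment with endpoints $t'\le t''$, the first location watches $x_{t'}$ and $x_{t''}$. It is left when $x_{t'}=3$, resetting $x_{t'}$. The second location watches $x_{t''}$.
  - For a payment, the second location has rate $1$ and is left when $x_{t''}=3$.
  - For a pick of $t$, it is left by an unguarded edge of $\mathcal P_2$ or by an edge of $\mathcal P_1$ with guard $x_{t''}=3$. Both edges reset $x_t$.

A branch of $\mathcal P_1$ is one location with two exits. A branch of $\mathcal P_2$ has two locations, each with an exit to one of the targets. An edge of $\mathcal P_2$ with guard $z=1$ leads from the first location to the second.

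An extra initial location, with invariant $z\le1$, is left when $z=1$, resetting $z$. This gives every variable the value $1$. All rates not mentioned are zero. The locations of *answer* have priority $0$, those of *request* have priority $1$, and all others have priority $2$.

In a completed period, the last reset of $x_t$ occurs at $z=1+t$, where $t$ is the value after the instruction. The period therefore executes the instruction, and its weight is the amount paid. Each period contains a bounded number of edges. Moreover, $\mathcal P_1$ always has an edge that becomes enabled no later than the expiry of the invariant.

*If the machine halts.* Let $\mathcal P_1$ always propose an earliest edge of his own. He resolves branches by the strategy of Lemma 17, which he restarts at each *request*. He is blamed only in rounds in which an edge is taken, and a time-convergent outcome has finitely many such rounds.

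Consider a time-divergent outcome. If $\mathcal P_2$ quits finitely often, then eventually all priorities are $2$, and all later windows have size $0$. Otherwise, every window opened in *request* closes at the next *answer*, and its size is at most the constant of Lemma 17. All other windows have size $0$. Hence the strategy is winning.

*If the machine does not halt.* Fix any strategy of $\mathcal P_1$. In the $n$-th run of the program, let $\mathcal P_2$ follow Lemma 17 until the payment in that run reaches $n$, and then quit at the next opportunity.

We construct the corresponding outcome round by round. Suppose that $\mathcal P_1$ proposes a delay $\delta$. If $\mathcal P_2$ needs to take an edge from the current location within $\delta$ time units, she proposes it, and it is executed. Otherwise she proposes $(\delta,\bot)$, and the move of $\mathcal P_1$ is executed. She never misses her edge, because $\mathcal P_1$ cannot leave that location strictly before the time she has chosen.

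If this outcome is time-convergent, then $\mathcal P_2$ takes finitely many edges, and $\mathcal P_1$ is blamed in all other rounds. If it is time-divergent, then the $n$-th *request* opens a window of size at least $n$, for every $n$. In both cases the outcome is not winning.

Thus $\mathcal P_1$ has a winning strategy if and only if the machine halts. ∎

## 7 Comparing timed and weighted windows

The table summarizes the complexity for conjunctions of bounded objectives. The entries in bold are established here.

| Window measure | Verification | Realizability, direct | Realizability, indirect |
|---|---|---|---|
| Time [22] | PSPACE-complete | EXPTIME-complete | EXPTIME-complete |
| Separated weights | **PSPACE-complete** | **EXPTIME-complete** | **EXPTIME-complete** |
| All non-negative weights | **PSPACE-complete** | **EXPTIME-complete** | **Undecidable** (**EXPTIME-complete** for region policies) |

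When windows are measured by time, the direct and indirect objectives have the same complexity. With weights they differ. A direct objective obliges the controller to close every window, and he can then do so within bounded time, which makes rates harmless. An indirect objective may let the environment keep a window open for as long as it likes. Winning then depends on the convergence of a series of costs, which can encode the halting problem.

For a single objective measured by time, the algorithms of [22] are polynomial in the size of the region graph and the number of priorities. They remain preferable in that case. A comparable bound for all separated weights would also apply to timed parity games, because $\mathsf{BW}(p,0)=\mathsf{Parity}(p)$. We leave open the least number of clocks for which Theorem 18 holds.

## References

1. P. A. Abdulla, M. F. Atig, P. Hofman, R. Mayr, K. Narayan Kumar, P. Totzke. Infinite-state energy games. CSL-LICS 2014.
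2. R. Alur, D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.
3. R. Alur, S. La Torre, G. J. Pappas. Optimal paths in weighted timed automata. HSCC 2001.
4. G. Behrmann, A. Fehnker, T. Hune, K. G. Larsen, P. Pettersson, J. Romijn, F. Vaandrager. Minimum-cost reachability for priced timed automata. HSCC 2001.
5. M. Bojańczyk, S. Lasota. A machine-independent characterization of timed languages. ICALP 2012.
6. P. Bouyer, T. Brihaye, N. Markey. Improved undecidability results on weighted timed automata. *Information Processing Letters* 98, 2006.
7. P. Bouyer, E. Brinksma, K. G. Larsen. Optimal infinite scheduling for multi-priced timed automata. *Formal Methods in System Design* 32, 2008.
8. P. Bouyer, S. Jaziri, N. Markey. On the value problem in weighted timed games. CONCUR 2015.
9. V. Bruyère, Q. Hautem, M. Randour. Window parity games: an alternative approach toward parity games with time bounds. GandALF 2016.
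10. K. Chatterjee, L. Doyen, M. Randour, J.-F. Raskin. Looking at mean-payoff and total-payoff through windows. *Information and Computation* 242, 2015.
11. K. Chatterjee, T. A. Henzinger, F. Horn. Finitary winning in ω-regular games. *ACM Transactions on Computational Logic* 11, 2009.
12. K. Chatterjee, T. A. Henzinger, V. S. Prabhu. Timed parity games: complexity and robustness. *Logical Methods in Computer Science* 7, 2011.
13. L. de Alfaro, M. Faella, T. A. Henzinger, R. Majumdar, M. Stoelinga. The element of surprise in timed games. CONCUR 2003.
14. E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. FOCS 1991.
15. N. Fijalkow, M. Zimmermann. Parity and Streett games with costs. *Logical Methods in Computer Science* 10, 2014.
16. E. Filiot, C. Löding, S. Winter. Synthesis from weighted specifications with partial domains over finite words. arXiv:2103.05550.
17. Q. Guilmant, J. Ouaknine. Inapproximability in weighted timed games. CONCUR 2024.
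18. Q. Guilmant, J. Ouaknine, I. Vialard, A. Wuttke. (Un)decidability of two-clock weighted timed games. arXiv:2507.10550.
19. T. A. Henzinger, P. W. Kopke, A. Puri, P. Varaiya. What's decidable about hybrid automata? *Journal of Computer and System Sciences* 57, 1998.
20. T. A. Henzinger, Z. Manna, A. Pnueli. What good are digital clocks? ICALP 1992.
21. J. C. A. Main, M. Randour, J. Sproston. Time flies when looking out of the window: timed games with window parity objectives. CONCUR 2021.
22. J. C. A. Main, M. Randour, J. Sproston. Timed games with bounded window parity objectives. FORMATS 2022. Full version: arXiv:2205.04197.
23. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
24. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science* 3, 2007.
25. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science* 200, 1998.
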